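\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\spr}{\operatorname{spr}}
\renewcommand{\abstractname}{Summary}

\title{Small-Weight Codewords of Multi-Edge Type LDPC Codes\\ with Degree-One and Punctured Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for every un-punctured multi-edge type LDPC ensemble that has nonzero codewords, the growth rate of the average weight distribution at small normalized weight $\omega$ is $a\omega\log(1/\omega)+b\omega+O(\omega^{1+c})$, with $c>0$ and explicit $a,b$. For $a=0$ we decide exactly when the remainder is $O(\omega^2)$, and otherwise find its exponent and coefficient. Every rational exponent in $(1,2)$ occurs. For punctured ensembles whose punctured part is subcritical, the same expansions hold for the codewords of small support. If, in addition, small weight forces small support, we obtain a necessary and sufficient condition for linear minimum distance, and identify it with a stability condition of density evolution. Under the same two conditions we find the growth exponent of the minimum distance for all protograph ensembles with terminated accumulators and no degree-one variable nodes.
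\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes go back to Gallager \cite{gal}, and most of those in use today are structured. The multi-edge type (MET) ensembles of Richardson and Urbanke \cite{met,mct} describe such structures, protograph codes \cite{thorpe} among them, in a common language. Good designs often contain punctured nodes, variable nodes of degree one, and accumulators. These ingredients also affect the codewords of small weight, and hence the error floor.

For standard irregular ensembles, the growth rate $\gamma(\omega)$ of the average weight distribution has slope $\log(\lambda'(0)\rho'(1))$ at the origin, and the same parameter governs the minimum distance \cite{di,orl}. Flanagan et al.\ \cite{fla} found the slope for doubly-generalized codes. Kasai, Awano, Declercq, Poulliat and Sakaniwa \cite[Theorem 3]{kasai} treated un-punctured MET ensembles in which every edge-type occurs at least twice at some check node. They stated that
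\begin{equation}\label{old}
\gamma(\omega)=\omega\log\spr(\Lambda \mathrm P)+O(\omega^2)
\end{equation}
when the spectral radius $\spr(\Lambda\mathrm P)$ of the stability matrix is nonzero. Non-binary MET ensembles are studied in \cite{gar}. The closest later work is that of Jeong and Ha \cite{jeong}, who extend the eigenvalue condition for exponentially few small-weight codewords to ensembles with degree-one variable nodes.

For linear minimum distance, sufficient conditions for protographs are given in \cite{abu}, and a necessary condition allowing degree-one nodes in \cite{and}. Distances of order $n^{1-2/q}$ are known for $q$ parallel recursive encoders \cite{kah}. Typical and worst-case bounds for a single accumulator fed by nodes of degree $q$ are given in \cite{til,arn}.

In this paper, we remove the restrictions on the degrees and determine the term that follows the linear one. Theorem~\ref{t1} gives the expansion $a\omega\log(1/\omega)+b\omega+O(\omega^{1+c})$. A finite slope, as in \eqref{old}, is the case $a=0$. Our formula for that slope is an eigenvalue condition of the kind studied in \cite{kasai,jeong}, and we claim no priority for the idea of absorbing degree-one nodes into the matrix. Theorem~\ref{t2} attaches a rational number $\sigma$ to each ensemble with $a=0$. The remainder is $O(\omega^2)$ if $\sigma\le2$, and is asymptotic to an explicit multiple of $\omega^{\sigma/(\sigma-1)}$ if $\sigma>2$. In particular, the remainder in \eqref{old} needs correcting. Theorem~\ref{t3} decides when the minimum distance is linear and gives the limiting probability. Theorem~\ref{t4} shows that protographs with terminated accumulators and no degree-one variable nodes have distance exponent $\min\{1,1/\sigma\}$.

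Puncturing is allowed under two conditions, called (A) and (B) below, which hold for all un-punctured ensembles that have nonzero codewords. The expansions use (A). With puncturing they count the codewords of small support, and Lemma~\ref{l4} says when this gives the full growth rate. The results on distance use both (A) and (B). Our main tool is the decomposition of a graph into trees, cycles and a kernel, which comes from graph enumeration \cite{wright,jklp}.

Section~\ref{s2} defines the ensembles and Section~\ref{s3} counts their codewords by shape. Section~\ref{s4} reduces the growth rate to a maximization, which Section~\ref{s5} solves for small weights. Section~\ref{s6} treats the minimum distance, and Section~\ref{s7} the connection with density evolution.

\section{Multi-Edge Type LDPC Codes}\label{s2}
We begin with the example used in \cite{kasai}:
\begin{equation}\label{ex}
\begin{aligned}
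\nu(\mathbf r,\mathbf x)&=0.5r_1x_1^2+0.3r_1x_2^3+0.2r_0x_3^3x_4^3+0.2r_1x_5,\\
\mu(\mathbf x)&=0.4x_1^2x_2^2x_3+0.1x_1^2x_2x_3^2+0.2x_4^3x_5 .
\end{aligned}
\end{equation}
Each monomial of $\nu$ describes a class of variable nodes, and each monomial of $\mu$ a class of check nodes. The exponent of $x_i$ is the number of sockets of edge-type $i$. The factor $r_1$ marks transmitted nodes and $r_0$ marks punctured ones. Thus a code of length $n$ has $0.2n$ punctured nodes, each with three sockets of type 3 and three of type 4.

In general there are finitely many classes $\kappa$, each with $n\pi_\kappa$ nodes of positive degree, where $\pi_\kappa>0$ is the rational coefficient of the monomial. Edge-type $i$ has $n\xi_i>0$ sockets on each side. They are joined by a uniformly random matching, independently for different $i$. We let $n\to\infty$ through values that make all these numbers integers. A \emph{socket-type} is a pair $j=(i,\mathrm v)$ or $j=(i,\mathrm c)$, according to the side. We write $\bar j$ for the opposite socket-type and put $\xi_j=\xi_i$.

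A codeword assigns bits to all variable nodes so that all checks are satisfied. Its \emph{support} is the subgraph formed by the edges that carry a one, which we call \emph{active}. Its \emph{size} is the number of nodes in the support. Its \emph{weight} is the number of transmitted variable nodes in the support. Let $A(\ell)$ be the average number of codewords of weight $\ell$, and let $d_{\min}$ be the least weight of a nonzero codeword.

Logarithms are natural and $0\log0=0$. The letters $c,C$ denote positive constants that depend on the ensemble and may change from line to line.

\section{Weight Distribution and Shapes of Codewords}\label{s3}
A \emph{pattern} $p$ is a class together with a possible nonempty set of active sockets: all sockets for a variable class, and an even number of them for a check class. Let $\pi_p$ be the coefficient of its class and $d_j(p)$ its number of active sockets of type $j$. Put $w_p=1$ for transmitted variable classes and $w_p=0$ otherwise. Define the rational cone
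\[
\K=\Big\{x=(x_p)\ge0:\ \sum_pd_{(i,\mathrm v)}(p)x_p=\sum_pd_{(i,\mathrm c)}(p)x_p=:\beta_i(x)\ \text{ for all }i\Big\}
\]
and the linear forms
\[
|x|=\sum_px_p,\qquad w(x)=\sum_pw_px_p,\qquad \chi(x)=|x|-\sum_i\beta_i(x).
\]
Let $x_\kappa$ be the sum of $x_p$ over the patterns of class $\kappa$.

A \emph{diagram} is a finite set of nodes, each carrying a pattern, with a perfect matching of the active sockets that joins opposite socket-types. Its \emph{profile} $k$ lists the number of nodes with each pattern. The profiles are exactly the integer points of $\K$, so $\K$ is generated by finitely many profiles of connected diagrams. Since $\chi$ counts nodes minus edges, a connected diagram is a \emph{tree} if $\chi=1$ and \emph{unicyclic} if $\chi=0$. We call it \emph{complex} if $\chi<0$.

Choose the active nodes and their patterns, and require the random matchings to join active sockets to active sockets. This shows, as in \cite[Theorem 1]{kasai}, that the average number of codewords with profile $k$ is
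\begin{equation}\label{Ak}
A_k=\frac{\prod_\kappa(n\pi_\kappa)_{k_\kappa}}{\prod_pk_p!\,\prod_i\binom{n\xi_i}{\beta_i(k)}}
=n^{\chi(k)}B_k\,e^{R_n(k)},\qquad
B_k=\prod_p\frac{\pi_p^{k_p}}{k_p!}\prod_i\frac{\beta_i(k)!}{\xi_i^{\beta_i(k)}}.
\end{equation}
Here $(N)_m$ is a falling factorial and
\[
R_n(k)=\sum_\kappa\sum_{0\le m<k_\kappa}\log\Big(1-\frac m{n\pi_\kappa}\Big)-\sum_i\sum_{0\le m<\beta_i(k)}\log\Big(1-\frac m{n\xi_i}\Big).
\]
If $|k|/n$ is small, then $R_n(k)=O(|k|^2/n)$.

Define the \emph{mass} of a diagram as the product of $\pi_p$ over its nodes and $1/\xi_i$ over its edges, divided by its number of automorphisms. Then $B_k$ is the total mass of the isomorphism classes with profile $k$. Given the active sockets, the matching between them is uniform. Hence \eqref{Ak} also holds for each isomorphism class, with its mass in place of $B_k$.

Put $\phi(r)=r+(1-r)\log(1-r)$ and
\begin{align*}
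F(x)&=\sum_px_p\log\frac{e\pi_p}{x_p}-\sum_i\beta_i(x)\log\frac{e\xi_i}{\beta_i(x)},\\
\Phi(x)&=F(x)-\sum_\kappa\pi_\kappa\phi(x_\kappa/\pi_\kappa)+\sum_i\xi_i\phi(\beta_i(x)/\xi_i).
\end{align*}
The function $\Phi$ is defined for $x\in\K$ with all $x_\kappa\le\pi_\kappa$, and $\Phi(x)=F(x)+O(|x|^2)$. Stirling's formula and direct substitution give
\begin{gather}
\log B_k=F(k)+O(\log(2+|k|)),\qquad \log A_k=n\Phi(k/n)+O(\log n),\label{stir}\\
F(rx)=rF(x)+r\chi(x)\log(1/r)\qquad(r>0).\label{scale}
\end{gather}

Next we count trees and cycles by mass, marking each node of pattern $p$ with a variable $z_p$. Unless stated otherwise, we set $z_p=t^{w_p}$ with $t\ge0$. We use the conventions $0^0=1$ and $0\cdot\infty=0$. Let
\[
U(y)=\sum_p\pi_pz_p\prod_jy_j^{d_j(p)} .
\]
A \emph{branch} is a finite tree that can be attached to one open socket, closing it. Induction on the height shows that the generating functions $y_j$ of the branches for sockets of type $j$ form the least solution, with entries in $[0,\infty]$, of
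\begin{equation}\label{y}
y_j=\xi_j^{-1}\partial_{\bar j}U(y).
\end{equation}
It is obtained by iteration from $0$. Let $M_{jl}=\xi_j^{-1}\partial_{\bar j}\partial_lU(y)$ be the Jacobian at this solution. It counts one step along a path: we cross an edge from a socket of type $j$, leave the new node through a socket of type $l$, and close its other active sockets by branches. A cycle of length $L$ has $2L$ choices of starting point and direction. The generating function of connected unicyclic diagrams is therefore
\[
W=\sum_{L\ge1}\frac{\operatorname{tr}M^L}{2L}.
\]

\begin{lemma}\label{l1}
For $(z_p)\ge0$, the sum $W$ is finite if and only if $y$ is finite and $\spr(M)<1$. In that case $W=-\frac12\log\det(I-M)$, and $W$ stays finite when all the $z_p$ are increased slightly.
\end{lemma}
\begin{proof}
If $y$ is finite, the criterion and the formula follow from the Perron--Frobenius theorem. Suppose that $W$ is finite and $y$ is not. Draw an arc $j\to l$ when $M_{jl}>0$. If $j\to l$ and $y_l=\infty$, then $y_j=\infty$. So there is a strongly connected component $S$ on which $y$ is infinite, while $y$ is finite on all other components reachable from $S$.

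Every arc inside $S$ lies on a closed walk. Hence the block $M_S$ is finite and $\spr(M_S)<1$. In the equations \eqref{y} for $j\in S$, a monomial that is nonzero at $y$ has degree at most one in $y_S$, for otherwise $M_S$ would have an infinite entry. The iterates are thus bounded on $S$ by $(I-M_S)^{-1}v$ for a finite vector $v$, a contradiction.

For the last claim put $v=(I-M)^{-1}\mathbf 1$. For small $\eta>0$, the right side of \eqref{y} at $y+\eta v$ is strictly less than $y+\eta v$ in every coordinate, and its Jacobian there has spectral radius less than one. Both properties survive a small increase of the $z_p$. The new least solution is then at most $y+\eta v$, and the claim follows by monotonicity.
\end{proof}

From now on we assume the following.
\begin{itemize}
\item[(A)] Some diagram has positive weight, no tree has weight zero, and $W(0)<\infty$.
\end{itemize}
The first clause only excludes the case that $A(\ell)=0$ for all $\ell>0$. The other two say that the punctured part is subcritical. They hold if nothing is punctured. If either fails, \eqref{Ak} shows that $A(0)\to\infty$. Define
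\[
t_*=\sup\{t\ge0:\ y(t)\text{ is finite and }\spr(M(t))<1\}.
\]
By Lemma~\ref{l1}, we have $t_*\in(0,\infty]$, and $W(t)<\infty$ exactly when $t<t_*$. Cutting an edge shows that a tree exists if and only if $y_j(1)y_{\bar j}(1)>0$ for some $j$.

\section{Asymptotic Analysis}\label{s4}
By (A), every connected diagram satisfies $\chi\le w$. So the linear program
\begin{equation}\label{a}
a=\max\{\chi(x):x\in\K,\ w(x)=1\}
\end{equation}
has a finite rational value, and $D(x):=aw(x)-\chi(x)\ge0$ on $\K$. We first show that small codewords made almost entirely of punctured bits are rare.

\begin{lemma}\label{l2}
We have $F<0$ at the nonzero points of $\K$ with $w=\chi=0$. There are $\delta_0,\eta_0,c>0$ such that
\begin{equation}\label{loc}
\max\{F(x),\Phi(x)\}\le a\,w(x)\log\frac1{w(x)}-c|x|
\end{equation}
whenever $x\in\K$, $|x|\le\delta_0$ and $w(x)\le\eta_0|x|$. If $a\le0$, then $A_k\le Ce^{-c|k|}$ whenever $|k|\le\delta_0n$ and $w(k)\le\eta_0|k|$.
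\end{lemma}
\begin{proof}
A diagram with $w=\chi=0$ has only unicyclic components of weight zero. By Lemma~\ref{l1} and the exponential formula, $\sum_{w(k)=\chi(k)=0}B_kz^{|k|}<\infty$ for some $z>1$. Apply \eqref{stir} and \eqref{scale} to multiples of $k$, and use continuity. This gives $F(x)\le-|x|\log z$ on the cone $w=\chi=0$.

For $|x|=1$, \eqref{scale} gives
\[
F(rx)-aw(rx)\log\frac1{w(rx)}=r\Big[F(x)+aw(x)\log w(x)-D(x)\log\frac1r\Big].
\]
By compactness there is $\eta_0>0$ such that the first two terms in the bracket sum to at most $-\frac12\log z$ when $w(x),D(x)\le\eta_0$. When $D(x)>\eta_0$, the bracket is at most $-1$ for all small $r$. This proves \eqref{loc} for $F$. Decreasing $\delta_0$ absorbs the quadratic terms $\Phi-F$ and $R_n$. The last claim follows because $\log(n^{\chi(k)}B_k)=nF(k/n)+O(\log(2+|k|))$.
\end{proof}

Fix $\delta\in(0,\delta_0]$, and let $A^\delta(\ell)$ be the average number of codewords of weight $\ell$ and size at most $\delta n$. The \emph{growth rate} and the \emph{local growth rate} are
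\[
\gamma(\omega)=\lim\frac1n\log A(\ell),\qquad \tg(\omega)=\lim\frac1n\log A^\delta(\ell).
\]
Here $\ell/n\to\omega$, and $\ell$ runs through multiples of the greatest common divisor of the weights of diagrams. For other $\ell$ both averages vanish.

\begin{lemma}\label{l3}
For small $\omega>0$, the limit $\tg(\omega)$ exists and is the maximum of $\Phi$ on $\{x\in\K:w(x)=\omega,\ |x|\le\delta\}$. Every maximizer of $\Phi$ or of $F$ on this set satisfies $|x|\le C\omega$. In particular, $\tg$ is independent of $\delta$ near $0$.
\end{lemma}
\begin{proof}
If $x^0$ solves \eqref{a}, both functions equal $a\omega\log(1/\omega)+O(\omega)$ at $\omega x^0$. With \eqref{loc} this gives $|x|\le C\omega$ for a maximizer. There are polynomially many profiles, so \eqref{stir} bounds the upper limit by the maximum of $\Phi$.

For the lower limit, write a maximizer as $\sum_mc_mk^{(m)}$ with profiles $k^{(m)}$ and $c_m\ge0$. For $0<\eta<1$, the weight of $\sum_m\lfloor(1-\eta)nc_m\rfloor k^{(m)}$ falls short of $\ell$ by $(\eta\omega+o(1))n$. This is a large multiple of the greatest common divisor. It can therefore be made up by $O(\eta n)$ copies of finitely many fixed diagrams of positive weight. Apply \eqref{stir} and let $\eta\to0$.
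\end{proof}

For the minimum distance we shall also need small weight to force small size.
\begin{itemize}
\item[(B)] For every $\delta>0$ there is $\eta>0$ such that, with probability tending to one, all codewords of weight at most $\eta n$ have size at most $\delta n$.
\end{itemize}

\begin{lemma}\label{l4}
\textup{(i)} Suppose that $\Phi(x)<0$ for all $x\ne0$ in its domain with $w(x)=0$. This is the case if nothing is punctured. Then $\gamma=\tg$ near $0$, and \textup{(B)} holds.

\textup{(ii)} Condition \textup{(B)} also holds if density evolution for the noiseless channel drives the erasure probability of the punctured bits to zero.
\end{lemma}
\begin{proof}
(i) Without puncturing, $w(x)=0$ forces $x=0$. In general, compactness gives $\Phi\le-c_\delta<0$ on $\{|x|\ge\delta,\ w(x)\le\eta\}$ for small $\eta$. The proof of Lemma~\ref{l3} shows that $\tg(\omega)\to0$ as $\omega\to0$. Both claims follow from \eqref{stir}.

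(ii) Fix $\delta'>0$. By concentration around density evolution \cite{met,mct}, there is $m$ such that, with probability tending to one, $m$ iterations leave at most $\delta'n$ punctured bits unknown. Each recovered bit is a sum of transmitted bits within distance $2m$. So a codeword of weight $\ell$ has at most $\delta'n+C_m\ell$ nonzero bits. Since degrees are bounded, (B) follows.
\end{proof}

\section{Analysis of Small Weight Codewords}\label{s5}
\subsection{The leading terms}
Let $F^*(\omega)$ be the maximum of $F$ on the set in Lemma~\ref{l3}. That lemma gives $\tg(\omega)=F^*(\omega)+O(\omega^2)$. For $w(x)=1$, \eqref{scale} reads
\begin{equation}\label{first}
F(\omega x)=a\omega\log(1/\omega)+\omega\big[F(x)-D(x)\log(1/\omega)\big].
\end{equation}
Define
\begin{equation}\label{b}
b=\max\{F(x):x\in\K,\ w(x)=1,\ \chi(x)=a\}.
\end{equation}
The maximum exists, since \eqref{loc} and \eqref{first} give $F(x)\le-c|x|$ on this set when $|x|\ge1/\eta_0$.

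By Lemma~\ref{l3}, it suffices to maximize the bracket in \eqref{first} over the polytope $\{x\in\K:w(x)=1,\ |x|\le C\}$, with $C$ large. The maximum is at least $b$. Writing $x$ as a convex combination of vertices shows that it lies within $O(D(x))$ of the face $D=0$. The function $F$ has modulus of continuity $O(r\log(1/r))$ on the polytope. So the bracket is at most
\[
b+CD\log(C/D)-D\log(1/\omega)\le b+O(\omega^{1/C}).
\]
We also note that a maximizer $\omega x$ of $F$, or of $\Phi$, satisfies
\begin{equation}\label{Dsmall}
D(x)=O(1/\log(1/\omega)),
\end{equation}
because $F$ is bounded on the polytope.

Since finitely many connected diagrams generate $\K$, we have $a>0$ exactly when a tree exists. Suppose that there is none. Then $a=0$ exactly when some unicyclic diagram has positive weight. If one does, then $\operatorname{tr}M(t)^L\to\infty$ as $t\to\infty$ for some $L$, so $t_*<\infty$. If none does, then $W(t)=W(0)$, so $t_*=\infty$.

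Now let $a=0$. The exponential formula gives
\[
\sum_{\chi(k)=0}B_kt^{w(k)}=e^{W(t)},
\]
and $F$ is homogeneous on the cone $\chi=0$. If $b+\log t<0$, then $F+w\log t\le-c|x|$ on this cone, by Lemma~\ref{l2} and compactness. The series then converges by \eqref{stir}. If $b+\log t>0$, the multiples of a suitable profile make it diverge. Hence $t_*=e^{-b}$. We have proved the following.

\begin{theorem}\label{t1}
For every MET-LDPC ensemble satisfying \textup{(A)} there is $c>0$ such that, as $\omega\to0$,
\[
\tg(\omega)=a\,\omega\log(1/\omega)+b\,\omega+O(\omega^{1+c}),
\]
with $a,b$ given by \eqref{a} and \eqref{b}. If a tree exists, then $a>0$. If there is no tree and $t_*=\infty$, then $a<0$. In the remaining case, $a=0$ and $b=\log(1/t_*)$.
\end{theorem}

Without punctured nodes and degree-one variable nodes, we have $y=0$ and $\spr(M(t))^2=t\spr(\Lambda\mathrm P)$; see Section~\ref{s7}. This recovers the slope in \eqref{old} with no condition on the check nodes. Degree-one variable nodes must be excluded from \eqref{old}. For instance, $\nu=r_1(x+x^2)/2$, $\mu=x^3/2$ has trees of weight two and none of weight one, so $a=1/2$.

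\subsection{The term after the slope}
In this subsection $a=0$, so there are no trees. Consider a diagram all of whose components are complex. Delete leaves repeatedly, and then suppress the nodes of degree two. The result is its \emph{kernel}, a multigraph of minimum degree at least three. The diagram is recovered uniquely by attaching branches to the kernel vertices and replacing the kernel edges by paths with branches.

A vertex whose kernel sockets have the type counts $\alpha=(\alpha_j)$, and an edge between sockets of types $j$ and $l$, therefore carry the generating functions
\[
V_\alpha=\frac{\partial^\alpha U(y)}{\alpha!}\quad(|\alpha|\ge3),\qquad
V_{\{j,l\}}=\frac{((I-M)^{-1})_{j\bar l}}{(1+\mathbf 1_{j=l})\,\xi_l}.
\]
The factor $1+\mathbf 1_{j=l}$ accounts for the symmetry of an edge with equal ends. We call the indices $q=\alpha$ and $q=\{j,l\}$ \emph{pieces}, and discard those with $V_q\equiv0$.

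A vector $g=(g_q)\ge0$ is \emph{balanced} if, for every $j$,
\[
m_j(g):=\sum_\alpha\alpha_jg_\alpha=\sum_l(1+\mathbf 1_{j=l})g_{\{j,l\}} .
\]
Its \emph{excess} is $\sum g_{\{j,l\}}-\sum g_\alpha=\sum g_\alpha(|\alpha|/2-1)$. The balanced vectors of excess one form a rational polytope $\Q$, on which $\sum g_\alpha\le2$ and $\sum g_{\{j,l\}}\le3$. Counting the matchings of the kernel sockets, we find that the diagrams with only complex components and $\chi=-h$ have the generating function
\[
Z_h=\sum_gT(g),\qquad T(g)=\prod_jm_j(g)!\prod_q\frac{V_q^{g_q}}{g_q!},
\]
where $g$ runs through the balanced integer vectors of excess $h$.

Put $t=t_*e^{-\theta}$. On $(0,t_*)$ each $V_q$ is positive and nondecreasing. It is semialgebraic, because the least nonnegative solution of \eqref{y} is. Hence it has a convergent Puiseux expansion at $t_*$ \cite[Sec.~VII.7]{fs}, which may be differentiated termwise. So there are $v_q>0$ and rational $\sigma_q\ge0$ with
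\begin{equation}\label{pui}
V_q\sim v_q\theta^{-\sigma_q},\qquad \theta\,tV_q'(t)/V_q(t)\to\sigma_q\qquad(\theta\to0).
\end{equation}
Define
\begin{gather*}
\sigma(g)=\sum_q\sigma_qg_q,\qquad H(g)=\sum_qg_q\log\frac{v_q}{g_q}+\sum_jm_j(g)\log m_j(g),\\
\sigma=\max_{g\in\Q}\sigma(g),\qquad \Gamma=\max\{e^{H(g)}:g\in\Q,\ \sigma(g)=\sigma\}.
\end{gather*}
If $\Q$ is empty, put $\sigma=0$ and $\Gamma=1$.

For $g\in\Q$ and a positive integer $h$ with $hg$ integral, Stirling's formula gives
\begin{equation}\label{T}
\log T(hg)=h\Big[\log\frac he+H(g)+\sigma(g)\log\frac1\theta+\epsilon(g,\theta)\Big]+O(\log(h+1)).
\end{equation}
Here $\epsilon(g,\theta)=\sum_qg_q\log(V_q\theta^{\sigma_q}/v_q)$ is bounded for $0<\theta\le1$ and tends to zero with $\theta$, uniformly on $\Q$. Maximizing over the compact set $\Q$, we obtain
\begin{equation}\label{Z}
Z_h\le(h+1)^C\big(h\Gamma_\theta\theta^{-\sigma}/e\big)^h\qquad(0<\theta\le1),
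\end{equation}
where $\Gamma_\theta$ is bounded and tends to $\Gamma$ as $\theta\to0$.

\emph{Upper bound.} A profile with $\chi(k)=-h$ satisfies $B_kt^{w(k)}\le e^{W(t)}Z_h$. Apply this to large multiples of a rational point of $\K$, and use \eqref{stir}, \eqref{scale}, \eqref{Z} and continuity. For all $x\in\K$ with $w(x)=\omega$ and $\chi(x)=-h$, where $h$ is now real, we get
\begin{equation}\label{up}
F(x)-b\omega\le\omega\theta+h\log\big(h\Gamma_\theta\theta^{-\sigma}/e\big)\qquad(0<\theta\le1).
\end{equation}
Let $x$ attain $F^*(\omega)$. Then $h/\omega\to0$ by \eqref{Dsmall}. If $h=0$, then $F(x)\le b\omega$, so assume $h>0$.

If $\sigma\le1$, take $\theta=h/\omega$. The right side of \eqref{up} is at most $h\log(C\omega\theta^{1-\sigma})\le0$. Thus $F^*(\omega)=b\omega$ for small $\omega$.

If $\sigma>1$, take $\theta=\sigma h/\omega$. For any $\Gamma'>\Gamma$ and small $\omega$, the right side is at most
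\[
h\Big[\sigma-1+\log\big(\Gamma'(\omega/\sigma)^\sigma h^{1-\sigma}\big)\Big]\le(\sigma-1)\big(\Gamma'(\omega/\sigma)^\sigma\big)^{1/(\sigma-1)},
\]
where we maximized over $h$ in the last step.

\emph{Lower bound for $\sigma>1$.} Fix a rational $g\in\Q$ with $\sigma(g)=\sigma$, and a positive integer $h_0$ with $h_0g$ integral. Each monomial of the series $\prod_qV_q^{h_0g_q}$ in the $z_p$ is a profile with $\chi=-h_0$. Draw a random profile $X$ with probability proportional to its term at $z_p=t^{w_p}$. By Lemma~\ref{l1}, $X$ has finite variance. The vector $\bar k=\mathbb EX/h_0$ lies in $\K$ and has $\chi(\bar k)=-1$. By \eqref{pui}, $w(\bar k)\sim\sigma/\theta$ as $\theta\to0$.

Keep $\theta$ fixed for the moment. By Chebyshev's inequality, the sum of $N$ independent copies of $X$ takes some value $k_N=Nh_0\bar k+O(\sqrt N)$ with probability at least $N^{-C}$ for large $N$. Hence $B_{k_N}t^{w(k_N)}\ge N^{-C}T(Nh_0g)$. Note that $\chi(k_N)=-Nh_0$ exactly. Letting $N\to\infty$ and using \eqref{stir}, \eqref{scale} and \eqref{T}, we obtain, for every real $h>0$,
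\begin{equation}\label{low}
F(h\bar k)\ge(b+\theta)\,w(h\bar k)+h\Big[\log\big(he^{H(g)}\theta^{-\sigma}/e\big)+\epsilon(g,\theta)\Big].
\end{equation}

We claim that $|\bar k|=O(w(\bar k))$ as $\theta\to0$. Take $h=\delta_0/|\bar k|$, which tends to zero. Then \eqref{low} gives $F(h\bar k)\ge-|b|w(h\bar k)-o(1)$. If $w(\bar k)/|\bar k|$ tended to zero along a sequence, this would contradict the bound $F(h\bar k)\le-c\delta_0$ from \eqref{loc}.

Given $\omega$, choose $\theta^{\sigma-1}=e^{H(g)}\omega/\sigma$ and $h=\omega/w(\bar k)\sim\omega\theta/\sigma$. The point $h\bar k$ has weight $\omega$ and size $O(\omega)$, and $he^{H(g)}\theta^{-\sigma}\to1$. So \eqref{low} gives
\[
F^*(\omega)-b\omega\ge(\sigma-1+o(1))\big(e^{H(g)}(\omega/\sigma)^\sigma\big)^{1/(\sigma-1)}.
\]
The face $\sigma(g)=\sigma$ is a rational polytope, so $e^{H(g)}$ can be taken arbitrarily close to $\Gamma$. The two bounds match, and we arrive at the next theorem.

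\begin{theorem}\label{t2}
Assume \textup{(A)} and $a=0$. If $\sigma\le1$, then $\tg(\omega)=\omega\log(1/t_*)+O(\omega^2)$. If $\sigma>1$, then
\[
\tg(\omega)=\omega\log\frac1{t_*}+(c_*+o(1))\,\omega^{\sigma/(\sigma-1)}+O(\omega^2),\qquad
c_*=(\sigma-1)\Big(\frac\Gamma{\sigma^\sigma}\Big)^{1/(\sigma-1)}.
\]
In particular, the remainder after the linear term is $O(\omega^2)$ if and only if $\sigma\le2$.
\end{theorem}

\subsection{Examples}
Take a standard irregular ensemble with $\lambda_1=0$, $\lambda_2\lambda_3>0$ and $\rho'(1)>0$. Here $y=0$, the vertex pieces are bounded, and the edge pieces have simple poles. Cubic kernels give $\sigma=3$. So the remainder in \eqref{old} has order $\omega^{3/2}$, although all hypotheses of \cite[Theorem 3]{kasai} hold.

Next take the ensemble \eqref{ex}. The only nonzero entries of $y$ are $y_{(4,\mathrm v)}=y_{(5,\mathrm c)}=t$. There is no tree, and $\det(I-M)=1-t$. Hence (A) holds, $t_*=1$ and $a=b=0$. The vertex pieces are polynomials and the edge pieces have at most simple poles. Thus $\sigma(g)\le3$, with equality exactly for cubic kernels all of whose edges have a pole.

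Such kernels use the vertex pieces with three sockets $(2,\mathrm v)$ or three sockets $(3,\mathrm v)$, for which $v_q=0.3$ and $v_q=0.2$. The paths between any two of these sockets have generating function $4t/(1-t)$. They therefore combine into one vertex piece with $v_q=1/2$ and one edge piece with $v_q=2$. This gives $\sigma=3$, $\Gamma=(1/4)^2(2/3)^36^6=864$ and $c_*=8\sqrt2$.

Suppose a codeword of weight zero contains a fraction $f>0$ of the punctured nodes. Its edges of type 3 must pair up in the second check class, so $f\le1/3$. With $h_2$ the binary entropy function,
\[
\Phi\le0.2h_2(f)+0.1h_2(3f)-0.6h_2(f)\le-0.1h_2(f)<0 .
\]
So Lemma~\ref{l4} applies, and the full growth rate of \eqref{ex} satisfies $\gamma(\omega)\sim8\sqrt2\,\omega^{3/2}$.

Finally, for integers $d\ge3$ and $m\ge1$ take, up to a common factor,
\[
\nu=r_1(x_1^dx_2^m+mx_2x_3+mx_3),\qquad\mu=\tfrac12x_1^{2d}+2mx_2x_3 .
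\]
The nonzero entries of $y$ are $y_{(2,\mathrm v)}=y_{(3,\mathrm c)}=t/(2-t)$. There is no tree, and $t_*=2$. A kernel edge starting at a socket $(2,\mathrm v)$ could end only at a socket $(2,\mathrm c)$ or $(3,\mathrm v)$, and no kernel vertex has these. So all kernel edges have edge-type 1, and their pieces are bounded. A variable vertex of the kernel has exponent $m$ and contributes $d/2-1$ to the excess. A check vertex has exponent zero and is not needed. Hence $\sigma=2m/(d-2)$, which can be any positive rational number. Every rational number in $(1,2)$ is therefore the exact exponent of the remainder for some un-punctured ensemble.

\section{Minimum Distance}\label{s6}
We pass from averages to individual codes by means of a consequence of linearity.

\begin{lemma}\label{l5}
Give the nodes of a Tanner graph values at least $c>0$, and give the edges arbitrary values. For a subgraph $S$, let $f(S)$ be the sum of its node values minus the sum of its edge values. Suppose that two distinct codewords have connected supports $S,S'$ with a common node, and that their sum has support $S''$. Then
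\[
2f(S\cup S')\le f(S)+f(S')+f(S'')-c .
\]
\end{lemma}
\begin{proof}
The three codewords sum to zero. So every edge of $S\cup S'$ lies in exactly two of the supports, and every node in at least two. Suppose no node lies in all three. Then $S$ and $S'$ have the same edges at each common node, and connectedness gives $S=S'$, a contradiction.
\end{proof}

\begin{theorem}\label{t3}
Assume \textup{(A)} and \textup{(B)}. If a tree exists, then $\Pr(d_{\min}\le C)\to1$ for some $C$. Otherwise, for each fixed $\ell\ge0$,
\begin{equation}\label{poi}
\Pr(d_{\min}>\ell)\to\exp\Big(-\sum_{m=0}^\ell\operatorname{coef}(W(t),t^m)\Big).
\end{equation}
In this case $d_{\min}$ is bounded in probability if $t_*\le1$, while for $t_*>1$ and all small $\eta>0$,
\[
\Pr(d_{\min}>\eta n)\to\sqrt{\det(I-M(1))}>0 .
\]
\end{theorem}
\begin{proof}
The number of copies of a fixed tree has mean $\Theta(n)$. Switching two edges changes it by $O(1)$. By Azuma's inequality, it is positive with probability tending to one.

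Suppose there is no tree. The components of a support are supports, so it is enough to consider connected codewords. Fix $K$. The complex codewords of size at most $K$ have mean number $O(1/n)$. Let $Y$ count the unicyclic ones of size at most $K$ and weight at most $\ell$, and let $\bar Y$ be the total mass of their shapes.

In the $m$th factorial moment of $Y$, the tuples of disjoint supports contribute $\bar Y^m+o(1)$. If two supports meet, their union has $\chi<0$, by Lemma~\ref{l5} with $f=\chi$. Adding further unicyclic supports cannot increase $\chi$. A fixed subgraph has $O(n^\chi)$ copies on average, so these tuples contribute $o(1)$. Thus $Y$ is asymptotically Poisson with mean $\bar Y$.

For $K\ge\ell/\eta_0$, Lemma~\ref{l2} bounds the mean number of codewords of weight at most $\ell$ and size in $(K,\delta_0n]$ by $Ce^{-cK}$. Condition (B) excludes larger sizes. Letting $K\to\infty$ proves \eqref{poi}. If $t_*\le1$, then $W(1)=\infty$, so the limit in \eqref{poi} tends to zero as $\ell\to\infty$.

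Let $t_*>1$. By Theorem~\ref{t1} and Lemma~\ref{l2}, $F<0$ at all nonzero points with $\chi=0$. Also $\chi\le0$ on $\K$. By \eqref{scale} and compactness, $F(x)\le-c|x|$ for all small $x\in\K$. Hence $A_k\le Ce^{-c|k|}$ for all $|k|\le\delta n$, if $\delta$ is small. Repeat the Poisson argument with no restriction on the weight, and take $\eta$ from (B). The limit is $e^{-W(1)}$, which Lemma~\ref{l1} evaluates.
\end{proof}

For standard irregular ensembles without degree-one nodes, the limit is the known $\sqrt{1-\lambda'(0)\rho'(1)}$ \cite{di,orl}.

Accumulators lie on the boundary $t_*=1$, and their cycles are usually removed by termination. We show that $\sigma$ then determines the distance. In a \emph{protograph ensemble}, all classes have the same number $N$ of nodes, and each edge-type occurs exactly once in $\nu$ and exactly once in $\mu$. Form a multigraph on the check classes, with one edge for each variable class of degree two. We speak of an \emph{accumulator protograph} if all variable degrees are at least two, this multigraph has a cycle, and none of its components has more than one. Its cycles are the \emph{accumulators}. The check classes that lie on no accumulator are \emph{ordinary}.

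Each accumulator lifts to disjoint cycles in the Tanner graph. We \emph{terminate} the code by fixing to zero the variable node with the smallest label on each lifted cycle. The lifted cycles correspond to the cycles of a uniform permutation, so there are $O(\log n)$ of them with probability tending to one. Let $d^\circ$ be the minimum distance of the terminated code, with $d^\circ=\infty$ for the zero code.

Let $v$ run through the variable classes that lie on no accumulator. Write $d_v$ for the degree of $v$, and $d'_v$ for its number of edges to checks on accumulators. Given $x=(x_v)\ge0$, place the value $x_v$ on each edge of $v$. Let $\mathcal F$ be the cone of those $x$ for which, at each ordinary check, the value on any edge is at most the sum of the values on the others. This is the fundamental cone \cite{kv} of the ordinary checks.

\begin{theorem}\label{t4}
An accumulator protograph satisfying \textup{(A)} has $a=0$, $t_*=1$ and
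\begin{equation}\label{sig}
\sigma=\max_{0\ne x\in\mathcal F}\frac{\sum_vd'_vx_v}{\sum_v(d_v-2)x_v},
\end{equation}
where an empty maximum is zero. If $\sigma>1$, then $\tg(\omega)\sim c_*\omega^{\sigma/(\sigma-1)}$. If $\sigma\le1$, then $\tg(\omega)=0$ for small $\omega$. If \textup{(B)} also holds, then
\begin{align*}
\lim_{K\to\infty}\liminf_{n\to\infty}\Pr\big(n^{1/\sigma}/K\le d^\circ\le Kn^{1/\sigma}\big)&=1\qquad(\sigma>1),\\
\lim_{K\to\infty}\liminf_{n\to\infty}\Pr\big(d^\circ\ge n/K\big)&=1\qquad(\sigma\le1).
\end{align*}
\end{theorem}
\begin{proof}
The proof has four parts.

\emph{1. The formula for $\sigma$.} We have $y=0$. A path through nodes of degree two in a diagram projects to a non-backtracking walk in the multigraph above. Once such a walk leaves an accumulator, it cannot return to one. Hence the unicyclic diagrams wind around accumulators. By (A), each accumulator contains a transmitted class, so $a=0$ and $t_*=1$. Vertex pieces have $\sigma_q=0$. An edge piece has $\sigma_q=1$ if its path can wind around an accumulator, and $\sigma_q=0$ otherwise.

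The denominator in \eqref{sig} is positive. Otherwise the classes with $x_v>0$ would all have degree two, and would form a forest with a leaf at an ordinary check. This violates the inequality at that check.

Realize a balanced integer vector $g$ of excess $h>0$ by a diagram in which every kernel edge with $\sigma_q=1$ winds. Let $x_v$ count its nodes of class $v$. Then $0\ne x\in\mathcal F$. Since $h$ is the sum of $\deg/2-1$ over all nodes, $2h\ge\sum(d_v-2)x_v$. Each winding edge contains a maximal run along an accumulator, with two ends at check nodes. A check node at which a run ends has an active socket off the accumulator. If two runs end there, parity shows that it has at least two such sockets. Thus $2\sigma(g)\le\sum d'_vx_v$, which proves ``$\le$'' in \eqref{sig}.

Conversely, take a maximizer $x$ with even integer coordinates, and take $x_v$ nodes of class $v$. The edges going to an ordinary check class are even in number, and no type makes up more than half of them. Split them into pairs of different types, and give each pair its own check node. Pair the edges going to each accumulator arbitrarily, and join each pair by its own winding run. The resulting diagram has excess $\frac12\sum(d_v-2)x_v$. Its $\frac12\sum d'_vx_v$ runs lie on different kernel edges. This proves ``$\ge$''.

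\emph{2. The growth rate.} On the face $\chi=0$, all classes and edge-types of one accumulator carry the same value, and all others carry zero. A cycle has as many nodes as edges, and all $\pi_\kappa$ and $\xi_i$ are equal. So $\Phi-F$ vanishes on this face. The same holds for $R_n$, if its inner sums are interpolated linearly. By decomposition into extreme rays, every $x\in\K$ is a point of the face plus a point of $\K$ of size $O(|\chi(x)|)$. Bounding the derivatives gives
\begin{equation}\label{corr}
\Phi(x)-F(x)=O(|\chi(x)||x|),\qquad R_n(k)=O(|\chi(k)||k|/n)
\end{equation}
for $|x|,|k|/n\le\delta_0$. At points of size $O(\omega)$, replacing $F$ by $\Phi$ in \eqref{up} and \eqref{low} thus costs only $O(h\omega)$. This changes $\Gamma_\theta$ and $e^{H(g)}$ by factors $1+o(1)$. The proof of Theorem~\ref{t2} therefore applies directly to $\Phi$, with no term $O(\omega^2)$.

\emph{3. The lower bound on $d^\circ$.} Put $\tau=1/\max\{\sigma,1\}$ and $\ell=n^\tau/K$, with $K$ large. A unicyclic codeword is a whole lifted cycle. So every connected codeword of the terminated code is complex. We bound the mean number of complex codewords of weight at most $\ell$. By (B), only sizes up to $\delta_0n$ matter.

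The profiles with $w(k)\le\eta_0|k|$ and $\chi(k)<0$ contribute $o(1)$, by Lemma~\ref{l2} and dominated convergence. The others have $h=-\chi(k)\le C_1\ell$ for a constant $C_1$. Apply \eqref{corr} and \eqref{Z} with $\theta=h/(C_1\ell)$. The contribution of excess $h$ is at most
\[
(C/n)^he^{\theta\ell}Z_h\le\big(Ch^{1-\sigma}\ell^\sigma/n\big)^h\le(C/K)^h .
\]
The sum over $h\ge1$ is $O(1/K)$, as required.

\emph{4. The upper bound for $\sigma>1$.} Expose the edges on the accumulators, and condition on an outcome with $O(\log n)$ lifted cycles. Let $L=\lceil Kn^\tau\rceil$. Starting at its fixed node, cut each lifted cycle into blocks of $L$ turns, and discard the remainder. Each accumulator yields $(1+o(1))N/L$ blocks. Merge the checks of each block into one check, and delete the variable nodes on the accumulators.

Consider a nonzero codeword of the merged graph that has bounded size and avoids the discarded checks. It has an even number of active edges at each block. Solving the checks along each block therefore extends it to a codeword of the terminated code, of weight $O(L)$. It remains to find such a codeword.

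The unexposed matchings are still uniform, and a block of degree $d$ can be placed in $\Theta(nL^{d-1})$ ways. So, for fixed $K$, a fixed subgraph $S$ of the merged graph has $O(n^{f(S)})$ copies on average, where
\[
f(S)=\chi(S)+\tau\sum_{\text{blocks of }S}(\deg-1).
\]
This $f$ has the form required in Lemma~\ref{l5}, with node values $1$ and $1-\tau$. It can also be written as a sum over nodes. A block of degree $d$ then contributes $(1-\tau)(1-d/2)+\tau d/2$, and any other node contributes $1-d/2$. If $S$ is a support with $x_v$ nodes of class $v$, then $x\in\mathcal F$, and \eqref{sig} gives
\[
f(S)\le\frac\tau2\sum_vd'_vx_v-\frac12\sum_v(d_v-2)x_v\le0 .
\]
Equality holds for the diagram constructed in part 1, with each run replaced by a block of degree two. So all its components have $f=0$. Choose a component $S_0$ with $m\ge1$ blocks, and let $Y$ count its copies.

We have $\mathbb EY=(c+o(1))K^m$, with $c$ independent of $K$. Disjoint pairs of copies contribute $(1+o(1))(\mathbb EY)^2$ to $\mathbb EY(Y-1)$. By Lemma~\ref{l5}, two distinct copies that meet have a union with $f\le-(1-\tau)/2$. There are finitely many shapes of such unions, so they contribute $o(1)$. Chebyshev's inequality gives $\Pr(Y=0)\le1/(cK^m)+o(1)$, which completes the proof.
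\end{proof}

For one class with $d_v=d'_v=q\ge3$, \eqref{sig} gives the familiar exponent $1/\sigma=1-2/q$ of \cite{kah,til}. Cutting an accumulator into blocks is a standard device in upper bounds on the distance; see, for example, \cite{bms}.

\section{Relation with the Stability Condition}\label{s7}
Kasai et al.\ observed that the matrix in \eqref{old} also governs the stability of density evolution at zero. With degree-one variable nodes, zero need not be a fixed point \cite{met}. We show that the correspondence holds at the least fixed point.

Write $s_i=y_{(i,\mathrm v)}$ and $u_i=y_{(i,\mathrm c)}$. With $f_{\mathbf d}(\mathbf u)=\frac12((\mathbf 1+\mathbf u)^{\mathbf d}+(\mathbf 1-\mathbf u)^{\mathbf d})$ and $\mu(\mathbf x)=\sum\mu_{\mathbf d}\mathbf x^{\mathbf d}$, we have
\[
U=\nu((1,t),\mathbf s)+\sum_{\mathbf d}\mu_{\mathbf d}(f_{\mathbf d}(\mathbf u)-1),\qquad
M=\begin{pmatrix}0&\mathrm P(\mathbf u)\\ \Lambda(t,\mathbf s)&0\end{pmatrix},
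\]
where $\Lambda_{il}=\xi_i^{-1}\partial_{s_i}\partial_{s_l}U$ and $\mathrm P_{il}=\xi_i^{-1}\partial_{u_i}\partial_{u_l}U$. The matrices in \eqref{old} are $\Lambda(1,\mathbf 0)$ and $\mathrm P(\mathbf 0)$.

On the binary erasure channel with erasure probability $\varepsilon$, the fixed points of density evolution \cite{met,mct} are those of the map $(\mathbf s,\mathbf u)\mapsto(\mathbf s',\mathbf u')$ given by
\begin{equation}\label{de}
s_i'=1-\xi_i^{-1}(\partial_i\mu)(\mathbf 1-\mathbf u),\qquad u'_i=\xi_i^{-1}\partial_{s_i}\nu((1,\varepsilon),\mathbf s).
\end{equation}

\begin{theorem}\label{t5}
Assume \textup{(A)} and that there is no tree. For $\varepsilon\in[0,1]$, the least fixed point of \eqref{de} in the unit cube is $y(\varepsilon)$. The Jacobian there has the same characteristic polynomial as $M(\varepsilon)$. In particular, its spectral radius is less than one if and only if $\varepsilon<t_*$.
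\end{theorem}
\begin{proof}
Let $I_0$ be the set of edge-types with $u_i(\varepsilon)>0$. No check has two sockets with types in $I_0$, since closing both by branches would give a tree. So along the iteration of \eqref{y}, each check has at most one nonzero input. With at most one nonzero input, both the sum of products over odd subsets of the inputs and $1-\prod(1-u)$ equal the sum of the inputs. Hence the iterates of \eqref{y} and \eqref{de} from zero coincide. This proves the first claim.

The Jacobian of \eqref{de} is nonnegative and entrywise at most $M$. The two agree on the variable side. On the check side, their $(i,l)$ entries can differ only if some check has sockets of types $i$ and $l$ and a third socket with type in $I_0$. Then $s_i,s_l>0$.

Suppose that such an entry lies on a closed walk of $M$. Then the cycle of some unicyclic diagram passes through a check node along edges of types $i$ and $l$. Delete that node and its branches. Close the two open variable sockets by branches, which is possible because $s_i,s_l>0$. The result is a tree, a contradiction.

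The two matrices thus agree on all closed walks, and so have the same characteristic polynomial. The last claim follows from Lemma~\ref{l1}.
\end{proof}

Combining Theorems~\ref{t3} and~\ref{t5} gives the following criterion under (A) and (B). The minimum distance is linear with positive limiting probability if and only if there is no tree and the least fixed point of density evolution at $\varepsilon=1$ has a Jacobian of spectral radius less than one.

\section{Conclusion}
Under condition (A), trees and cycles decide the form of the local growth rate of an MET-LDPC ensemble at small weights, and kernels decide the term after a finite slope. Under (A) and (B), they also give a criterion for linear minimum distance and the distance exponent of terminated accumulator protographs. We have not determined the coefficient of $\omega^2$ for general ensembles with $\sigma\le2$. We have also not determined the full growth rate of punctured ensembles that fail the condition of Lemma~\ref{l4}(i).

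\begin{thebibliography}{99}
\bibitem{gal} R.G. Gallager, \emph{Low-Density Parity-Check Codes}, MIT Press, 1963.
\bibitem{met} T. Richardson and R. Urbanke, ``Multi-edge type LDPC codes,'' manuscript, 2003.
\bibitem{mct} T. Richardson and R. Urbanke, \emph{Modern Coding Theory}, Cambridge University Press, 2008.
\bibitem{thorpe} J. Thorpe, ``Low-density parity-check (LDPC) codes constructed from protographs,'' IPN Progress Report 42-154, 2003.
\bibitem{di} C. Di, T. Richardson, and R. Urbanke, ``Weight distribution of low-density parity-check codes,'' IEEE Trans. Inf. Theory, vol.52, pp.4839--4855, 2006.
\bibitem{orl} A. Orlitsky, K. Viswanathan, and J. Zhang, ``Stopping set distribution of LDPC code ensembles,'' IEEE Trans. Inf. Theory, vol.51, pp.929--953, 2005.
\bibitem{fla} M.F. Flanagan, E. Paolini, M. Chiani, and M.P.C. Fossorier, ``On the growth rate of the weight distribution of irregular doubly-generalized LDPC codes,'' IEEE Trans. Inf. Theory, vol.57, pp.3721--3737, 2011.
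\bibitem{kasai} K. Kasai, T. Awano, D. Declercq, C. Poulliat, and K. Sakaniwa, ``Weight distributions of multi-edge type LDPC codes,'' IEICE Trans. Fundamentals, vol.E93-A, no.11, 2010; arXiv:1009.1137.
\bibitem{gar} G. Garrammone, D. Declercq, and M.P.C. Fossorier, ``Weight distributions of non-binary multi-edge type LDPC code ensembles: Analysis and efficient evaluation,'' IEEE Trans. Inf. Theory, vol.63, 2017.
\bibitem{jeong} S. Jeong and J. Ha, ``MET-LDPC code ensembles of low code rates with exponentially few small weight codewords,'' IEEE Trans. Commun., vol.69, 2021.
\bibitem{abu} S. Abu-Surra, D. Divsalar, and W.E. Ryan, ``On the existence of typical minimum distance for protograph-based LDPC codes,'' Proc. Information Theory and Applications Workshop, 2010.
\bibitem{and} I. Andriyanova and J.-P. Tillich, ``Designing a good low-rate sparse-graph code,'' arXiv:1010.1911.
\bibitem{kah} N. Kahale and R. Urbanke, ``On the minimum distance of parallel and serially concatenated codes,'' Proc. IEEE ISIT, 1998.
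\bibitem{til} J.-P. Tillich and G. Z\'emor, ``On the minimum distance of structured LDPC codes with two variable nodes of degree 2 per parity-check equation,'' Proc. IEEE ISIT, pp.1549--1553, 2006.
\bibitem{arn} F. Arnault, P. Gaborit, W. Rozendaal, N. Saussay, and G. Z\'emor, ``Upper bounds on the minimum distance of structured LDPC codes,'' arXiv:2501.19125.
\bibitem{wright} E.M. Wright, ``The number of connected sparsely edged graphs,'' J. Graph Theory, vol.1, pp.317--330, 1977.
\bibitem{jklp} S. Janson, D.E. Knuth, T. {\L}uczak, and B. Pittel, ``The birth of the giant component,'' Random Structures Algorithms, vol.4, pp.233--358, 1993.
\bibitem{fs} P. Flajolet and R. Sedgewick, \emph{Analytic Combinatorics}, Cambridge University Press, 2009.
\bibitem{kv} R. Koetter and P.O. Vontobel, ``Graph-covers and iterative decoding of finite length codes,'' Proc. 3rd Int. Symp. on Turbo Codes and Related Topics, 2003.
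\bibitem{bms} L. Bazzi, M. Mahdian, and D.A. Spielman, ``The minimum distance of turbo-like codes,'' IEEE Trans. Inf. Theory, vol.55, pp.6--15, 2009.
\end{thebibliography}

\end{document}
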